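# A Direct Hardness Proof for Tsetlin Machine Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the Minimum Discriminating Clause Set (MDCS) problem: keep as few clauses of a Tsetlin Machine as possible while still telling apart all samples that it classifies differently. Szeider (2026) proved MDCS NP-hard by a reduction from Hitting Set that adds a block of auxiliary clauses for every set and later eliminates them by an exchange argument. We give a proof that needs neither step. The machine has one single-literal clause per element and nothing else, and its feasible clause sets are exactly the hitting sets. The same instances show that compression is also NP-hard when the retained clauses must reproduce the predictions by their own vote.

## 1. Introduction

A Tsetlin Machine (TM) classifies a Boolean input by a vote among conjunctions of literals, called clauses (Granmo, 2018). Some clauses vote for the positive class and the others vote against it. Szeider (2026) compresses a trained TM by selecting a smallest set of clauses that still distinguishes every two training samples with different predictions. The main theorem of that work states that this problem, MDCS, is NP-hard.

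**The labeling problem.** It is well known how to express a hitting set instance as a separation task. One takes a reference sample and, for each set $S$, a sample of the opposite class that differs from the reference exactly on $S$. In MDCS, however, a reduction cannot assign the classes freely. They are computed by the same clauses among which we select. Szeider obtains the required classes by giving each set a private block of clauses that outvotes the rest. These clauses can also be selected, so the proof must show how to trade them for clauses that represent elements.

**Our approach.** We let the element clauses produce the classes themselves. Each of them votes against the positive class, and the reference sample is the all-zero vector. The machine then accepts the reference and rejects every other input. No further clauses are needed, and there is nothing to trade.

## 2. Background

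### 2.1. Tsetlin Machines

We use the definitions of Szeider (2026). A *clause* $c$ is a set of literals, read as a conjunction. We put $c(\mathbf{x})=1$, and say that $c$ *fires*, if the Boolean input $\mathbf{x}$ satisfies all literals of $c$. Otherwise $c(\mathbf{x})=0$.

A *TM* $T=(\mathcal{C}^+,\mathcal{C}^-)$ consists of two disjoint finite sets of clauses, and $\mathrm{var}(T)$ denotes the set of variables occurring in them. The *vote* on an input $\mathbf{x}\in\{0,1\}^{\mathrm{var}(T)}$ is

$$\sum_{c\in\mathcal{C}^+}c(\mathbf{x})-\sum_{c\in\mathcal{C}^-}c(\mathbf{x}).$$

The *prediction* $T(\mathbf{x})$ is $+1$ if the vote is nonnegative and $-1$ if it is negative.

### 2.2. Hitting Sets

An instance of MINIMUM HITTING SET is a finite set $U$ with a family $\mathcal{S}$ of nonempty subsets of $U$. A set $H\subseteq U$ is a *hitting set* if $H\cap S\neq\emptyset$ for all $S\in\mathcal{S}$, and the task is to find one of minimum size. This is NP-hard even when every $S\in\mathcal{S}$ has exactly two elements, which is the VERTEX COVER problem (Karp, 1972). We use no other external result.

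### 2.3. Related Work

**Hardness of MDCS.** The only earlier proof we know is that of Szeider (2026, Theorem 3.4), and it is our starting point. It puts one clause per element of $U$ into $\mathcal{C}^+$. These clauses cannot produce a negative vote, so it also puts a block $E_S$ of $|U|$ new clauses into $\mathcal{C}^-$ for each $S\in\mathcal{S}$. The block $E_S$ fires only on the sample representing $S$. We keep the source problem, the element clauses, and the single reference sample. We dispense with the blocks.

**Feature Selection.** If the classes are supplied as input and one selects features instead of clauses, MDCS becomes the minimum feature set problem, also called the minimum support set problem (Davies & Russell, 1994; Boros et al., 2003). Encoding a covering problem by incidence vectors and one reference sample is standard in this area. Haussler (1988) uses it for shortest consistent conjunctions, and Davies & Russell (1994) for smallest feature sets. Dev et al. (2022) likewise use a single red vertex to prove hardness of red-blue separation in graphs. We claim no novelty for this encoding. Our observation is that a TM made of the features alone already computes the classes it requires.

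**Voting Classifiers.** Nock (2002) proves that constructing a smallest decision committee consistent with given examples is NP-hard. Emine et al. (2024) prove NP-hardness of pruning and reweighting a tree ensemble without changing its prediction on any input. Our setting has a fixed pool of clauses, no reweighting, and an explicit list of samples.

## 3. Problem Formulation and Hardness

### 3.1. Minimum Discriminating Clause Set (MDCS)

Fix a TM $T=(\mathcal{C}^+,\mathcal{C}^-)$ and a set of samples $\mathcal{X}\subseteq\{0,1\}^{\mathrm{var}(T)}$. Two samples $\mathbf{x},\mathbf{x}'\in\mathcal{X}$ form a *discriminating pair* if $T(\mathbf{x})\neq T(\mathbf{x}')$. A clause $c$ *separates* them if $c(\mathbf{x})\neq c(\mathbf{x}')$.

**Definition 3.1** (MDCS; Szeider, 2026). A set $\mathcal{K}\subseteq\mathcal{C}^+\cup\mathcal{C}^-$ is *feasible* if every discriminating pair is separated by some clause in $\mathcal{K}$. MDCS is the problem of finding a feasible set of minimum size, given $T$ and $\mathcal{X}$.

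**Theorem 3.2.** *MDCS is NP-hard.*

*Proof.* Let $(U,\mathcal{S})$ be an instance of MINIMUM HITTING SET. Regard the elements of $U$ as variables. Write $c_u=\{u\}$ for the single-literal clause of $u\in U$, and $\mathbf{x}_A\in\{0,1\}^U$ for the incidence vector of $A\subseteq U$. In polynomial time, construct

$$\mathcal{C}^+=\emptyset,\qquad \mathcal{C}^-=\{c_u : u\in U\},\qquad \mathcal{X}=\{\mathbf{x}_\emptyset\}\cup\{\mathbf{x}_S : S\in\mathcal{S}\}.$$

The vote on $\mathbf{x}_A$ is $-|A|$, so $\mathbf{x}_\emptyset$ is the only sample with prediction $+1$. The discriminating pairs are therefore the pairs $\{\mathbf{x}_\emptyset,\mathbf{x}_S\}$ with $S\in\mathcal{S}$, and $c_u$ separates such a pair exactly when $u\in S$. Hence, for every $H\subseteq U$, the clause set $\{c_u : u\in H\}$ is feasible if and only if $H$ is a hitting set. Up to renaming $u$ as $c_u$, the two instances have the same solutions. $\square$

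This completes the proof of the main theorem. The next two subsections give extensions.

### 3.2. Balanced Machines Without Ties

The construction has an empty $\mathcal{C}^+$ and a zero vote on one sample. The definitions allow both, and hardness depends on neither.

**Proposition 3.3.** *MDCS remains NP-hard when $|\mathcal{C}^+|=|\mathcal{C}^-|$, every clause is a single unnegated variable, and the vote on every sample is $+1$ or $-1$.*

*Proof.* Apply the construction above to a VERTEX COVER instance with $n=|U|\geq 1$. Take new variables $z_1,\dots,z_n$ and put the clauses $\{z_1\},\dots,\{z_n\}$ into $\mathcal{C}^+$. In every sample, set $z_1=1$ and all other $z_i=0$. The vote is now $1$ on the reference sample and $1-2=-1$ on every other sample, so the predictions are unchanged. The new clauses are constant on the samples and separate no pair. Thus the minimum feasible sets are unchanged as well. $\square$

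### 3.3. Vote-Preserving Compression

Szeider (2026, Section 3.1) motivates MDCS by a stricter task, which we call *vote-preserving compression*. It asks for a smallest $\mathcal{K}\subseteq\mathcal{C}^+\cup\mathcal{C}^-$ such that the machine $T_\mathcal{K}=(\mathcal{K}\cap\mathcal{C}^+,\mathcal{K}\cap\mathcal{C}^-)$ agrees with $T$ on all samples in $\mathcal{X}$. Here $T_\mathcal{K}$ ignores variables that do not occur in $\mathcal{K}$.

**Corollary 3.4.** *Vote-preserving compression is NP-hard.*

*Proof.* Take the instance from the proof of Theorem 3.2, and let $\mathcal{K}=\{c_u : u\in H\}$ for some $H\subseteq U$. The vote of $T_\mathcal{K}$ on $\mathbf{x}_A$ is $-|H\cap A|$. So $T_\mathcal{K}$ always agrees with $T$ on $\mathbf{x}_\emptyset$, and it agrees with $T$ on $\mathbf{x}_S$, for $S\in\mathcal{S}$, exactly when $H\cap S\neq\emptyset$. Again the solutions are the hitting sets. $\square$

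## 4. Discussion

**Why the Proof Is Simpler.** In the earlier reduction, the clauses that enforce the predictions also create feasible sets that are not hitting sets. Its two directions therefore need separate arguments, and one of them must modify a solution and check that it stays feasible without growing. In our reduction every clause is an element, and a single equivalence covers both directions. Table 1 summarizes the difference.

*Table 1.* The two reductions on an instance with $n$ elements and $m$ sets.

| | SZEIDER (2026) | THEOREM 3.2 |
|---|---|---|
| Samples | $m+1$ | $m+1$ |
| Element clauses | $n$ | $n$ |
| Auxiliary clauses | $nm$ | $0$ |
| Clauses separating the pair for $S$ | the $c_u$ with $u\in S$, and all of $E_S$ | the $c_u$ with $u\in S$ |
| Recovering a hitting set | exchange argument | renaming |

**Limitations.** Like the original theorem, our results concern the worst case over all TMs. They do not address how hard compression is for machines produced by a particular training procedure.

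## 5. Conclusion

We have shown the following:

1. NP-hardness of MDCS follows from a reduction with one clause per element, no auxiliary clauses, and no exchange argument.

2. Padding with clauses that are constant on the samples extends the proof to balanced machines without tied votes.

3. The unpadded instances also prove that vote-preserving compression is NP-hard.

In short, Hitting Set is already MDCS for the machine that accepts only the all-zero input.

## References

Boros, E., Horiyama, T., Ibaraki, T., Makino, K., and Yagiura, M. Finding essential attributes from binary data. *Annals of Mathematics and Artificial Intelligence*, 39:223–257, 2003.

Davies, S. and Russell, S. NP-completeness of searches for smallest possible feature sets. In *AAAI Fall Symposium on Relevance*, 1994.

Dev, S. R., Dey, S., Foucaud, F., Klasing, R., and Lehtilä, T. The Red-Blue Separation problem on graphs. arXiv:2211.08283, 2022.

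Emine, Y., Forel, A., Malek, I., and Vidal, T. Free lunch in the forest: Functionally-identical pruning of boosted tree ensembles. arXiv:2408.16167, 2024.

Granmo, O.-C. The Tsetlin Machine: A game theoretic bandit driven approach to optimal pattern recognition with propositional logic. arXiv:1804.01508, 2018.

Haussler, D. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36(2):177–221, 1988.

Karp, R. M. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press, 1972.

Nock, R. Inducing interpretable voting classifiers without trading accuracy for simplicity: Theoretical results, approximation algorithms, and experiments. *Journal of Artificial Intelligence Research*, 17:137–170, 2002.

Szeider, S. MaxSAT-based compression for Tsetlin Machines. In *Proceedings of the 43rd International Conference on Machine Learning*, PMLR 306, 2026.
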